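\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Question}{Q}
\newtheorem{Answer}{A}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\LM}{\mathrm{LM}}

\title{Beyond Injectivity: an Exact Condition and a Sharp Alphabet Threshold for Hypergraph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph neural networks pass messages from vertices to hyperedges and back. Huang and Yang proved that such a network, a UniGNN, matches the 1-dimensional Generalized Weisfeiler-Leman test (1-GWL) if its aggregations and readout are injective. We replace injectivity of the hyperedge aggregation by a weaker condition, which is also necessary on hypergraphs without singleton hyperedges. The condition yields an exact threshold. If each vertex sends one of $q$ symbols per layer, then UniGNNs match 1-GWL on all hypergraphs with hyperedges of size at most $r$ \emph{if and only if $r\le q(q+1)/2$}. Up to this threshold, hyperedges need only return one bit, however large the hypergraph is. Beyond it, no depth suffices. We also determine the price of a small alphabet: up to a logarithmic factor, an input-independent randomized network needs $T\exp(\Theta(r/q))$ layers to match $T$ rounds of the test. Finally, for sums or means of fixed-point vectors on $r$-uniform hypergraphs, the optimal message length is $\log_2 r-O(\log\log r)$ bits, about twice that of the best aggregator.
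\end{abstract}

\section{Introduction}

Hypergraphs describe relations among any number of entities. Many neural networks for them work in two stages: a hyperedge first summarizes its vertices, and a vertex then collects the summaries of its hyperedges. Huang and Yang \cite{HY} formalized this scheme as UniGNN. Their main theorem extends the analysis of graph networks in \cite{Xu,Morris}. It says that a UniGNN distinguishes every pair of hypergraphs distinguished by 1-GWL, provided that both stages and the readout are injective.

Injectivity is a strong demand. A hyperedge must receive the full feature of every member and must preserve the whole multiset. This fails when messages are quantized to a fixed alphabet. The theorem then gives no information, although later layers might recover what one layer has lost.

On graphs, they can. Color refinement can be carried out by counting neighbors in one color class at a time \cite{BBG}, so one-bit messages suffice given enough layers. On hypergraphs this argument breaks down. A vertex must learn which colors occur \emph{together} in its hyperedges, and a UniGNN hyperedge remembers nothing between layers. This leads to our question:

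\textit{How much may the first stage discard before the power of 1-GWL is lost?}

\paragraph{Contributions}
We divide the question into three parts.

\begin{Question}
Which first-stage aggregators can reach the power of 1-GWL?
\end{Question}
\begin{Question}
How many different messages must a vertex be able to send?
\end{Question}
\begin{Question}
How many additional layers does a small alphabet cost?
\end{Question}

Our answers are as follows.

\begin{Answer}
We give a linear-algebraic condition that is implied by injectivity, is sufficient, and is necessary in the absence of singleton hyperedges (Theorem~\ref{thm:criterion}).
\end{Answer}
\begin{Answer}
For hyperedges of size at most $r$, exactly $\lceil(\sqrt{8r+1}-1)/2\rceil$ symbols are needed (Theorem~\ref{thm:alphabet}). Sums and means of fixed-point vectors need $r^{1-o(1)}$ symbols (Theorem~\ref{thm:sum}).
\end{Answer}
\begin{Answer}
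With $q$ symbols, each round of 1-GWL costs $\exp(\Theta(r/q))$ layers, up to a logarithmic factor. This holds all the way down to the threshold (Theorem~\ref{thm:depth}).
\end{Answer}

\section{Preliminaries}

\subsection{Notations}

A hypergraph $H=(V,\mathcal E)$ has a finite vertex set $V$ and a set $\mathcal E$ of non-empty subsets of $V$. We write $E_i$ for the set of hyperedges containing $i$, and call $|E_i|$ the \emph{degree} of $i$. The \emph{rank} is the largest hyperedge size, and $H$ is \emph{$r$-uniform} if all sizes equal $r$. For a set $S$ of positive integers, $\mathcal H_S$ is the class of hypergraphs whose hyperedge sizes lie in $S$. Multisets are written $\ms{\cdots}$, $[k]=\{1,\dots,k\}$, and $\log$ has base $2$.

Given a vertex coloring $c$, take one variable for each color. The \emph{link polynomial} of vertex $i$ is
\[
P_i=\sum_{e\in E_i}\ \prod_{j\in e\setminus\{i\}} z_{c(j)} .
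\]
Two vertices of the same color have equal link polynomials exactly when they have the same multiset $\ms{\ms{c(j)}_{j\in e}}_{e\in E_i}$.

\subsection{UniGNN and 1-GWL}

All vertices start with the same feature. A UniGNN layer computes
\begin{equation}\label{eq:uni}
h_e=\phi_1\bigl(\ms{x_j}_{j\in e}\bigr),\qquad
\tilde x_i=\phi_2\bigl(x_i,\ms{h_e}_{e\in E_i}\bigr),
\end{equation}
where $\phi_1,\phi_2$ may vary with the layer.\footnote{Huang and Yang also normalize $\phi_1(\ms{x})=x$. This concerns only singleton hyperedges, which return to a vertex what it already knows, and we omit it. Our counterexamples have no singleton hyperedges.} A network \emph{distinguishes} two hypergraphs if their multisets of final vertex features differ. Thus we keep the injective readout of \cite{HY}.

The 1-GWL test \cite{Boker,HY} is the case where $\phi_1$ and $\phi_2$ return their arguments. We write $l^t$ for its coloring after $t$ rounds. Each color determines the earlier ones, so a pair distinguished in one round stays distinguished. No UniGNN distinguishes a pair that 1-GWL does not \cite{HY}.

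\subsection{Earlier Expressivity Results}

\paragraph{Graph networks}
Work since 2021 has made injective simulation much cheaper. One real coordinate suffices with analytic non-polynomial activations \cite{Amir,Bravo}, even with integer weights for suitable activations if Schanuel's conjecture holds \cite{KL}. These results use unbounded precision. Aamand et al.\ \cite{Aamand} use hashing to simulate a round on $n$-vertex graphs with $O(\log n)$-bit messages, and prove a matching bound for executing one iteration. Cui et al.\ \cite{Cui} study the trade-offs among depth, bandwidth and randomness for one step on graphs.

\paragraph{Hypergraph networks}
Analogues of the theorem of Huang and Yang are known for relational hypergraphs \cite{Rel} and, again under injectivity, for networks with hyperedge features \cite{HIN}. Other work develops hierarchies of stronger models and tests \cite{Width,RWL}. Our results concern the limit of the original two-stage model. To our knowledge, neither a necessary and sufficient condition on its first stage nor the dependence of the alphabet and depth on the rank was known.

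\section{UniGNNs with a Restricted First Stage}

An \emph{aggregator} is a function $\psi$ on the finite non-empty multisets over an alphabet $\Sigma$. A \emph{$\psi$-UniGNN} is a UniGNN whose first stage has the form
\begin{equation}\label{eq:psi}
h_e=\psi\bigl(\ms{\tau(x_j)}_{j\in e}\bigr).
\end{equation}
Here the \emph{encoder} $\tau$ maps features to $\Sigma$. The functions $\tau$ and $\phi_2$ are arbitrary and may vary with the layer, and vertex features are unrestricted. We call $\psi$ \emph{complete} for a class if every pair in the class that 1-GWL distinguishes is distinguished by some $\psi$-UniGNN.

\paragraph{$q$-symbol UniGNNs}
Take $\Sigma=[q]$ and let $\psi$ return the multiset itself. Every other aggregator on $q$ symbols is a function of this one, and that function can be absorbed into $\phi_2$. Lower bounds for $q$-symbol UniGNNs therefore hold for all aggregators on $q$ symbols.

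\paragraph{Counting UniGNNs}
Our positive results need only a simple second stage. A \emph{counting layer} uses a $\{0,1\}$-valued function $\beta$ and sets
\begin{equation}\label{eq:count}
\tilde x_i=\Bigl(x_i,\ \sum_{e\in E_i}\beta(h_e)\Bigr).
\end{equation}
In effect, each hyperedge returns one bit, and each vertex appends the sum of these bits to its feature. A counting layer never merges two feature classes.

\section{How Powerful are Non-injective UniGNNs?}

We state the results here and prove them in the appendix.

\subsection{An Exact Condition}

Let $f=\sum_\alpha f_\alpha z^\alpha\in\mathbb Z[z_0,\dots,z_k]$, and let $\sigma:\{0,\dots,k\}\to\Sigma$ assign symbols to colors. Let $\sigma[\alpha]$ be the multiset consisting of $\alpha_c$ copies of $\sigma(c)$ for each $c$, and one further copy of $\sigma(0)$. The further copy represents the receiving vertex. For a value $\omega$ of $\psi$, put
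\begin{equation}\label{eq:detect}
\langle f\rangle_{\sigma,\omega}=\sum_{\alpha:\ \psi(\sigma[\alpha])=\omega}f_\alpha .
\end{equation}
If $u$ and $v$ both have color $0$, then $\langle P_u-P_v\rangle_{\sigma,\omega}$ is the number of hyperedges delivering $\omega$ to $u$, minus the number delivering $\omega$ to $v$.

\begin{definition}
The assignment $\sigma$ \emph{detects} $f$ if $\langle f\rangle_{\sigma,\omega}\ne0$ for some $\omega$. The aggregator $\psi$ is \emph{$S$-separating} if, for every $k$, every nonzero $f$ whose monomials have degrees in $\{s-1:s\in S\}$ is detected by some $\sigma$.
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $\psi$ be an aggregator and $S$ a set of positive integers.
\begin{enumerate}
\item \textbf{Sufficiency.} Suppose $\psi$ is $S$-separating. Any pair in $\mathcal H_S$ that 1-GWL distinguishes, with $n$ vertices in total, is distinguished by a counting $\psi$-UniGNN with at most $n-1$ layers. If $\Sigma$ is countable, there is a single infinite sequence of counting layers such that every such pair, of any size, is distinguished by all sufficiently long prefixes.
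\item \textbf{Necessity.} Suppose $1\notin S$ and $\psi$ is not $S$-separating. Then some pair in $\mathcal H_S$ is distinguished by two rounds of 1-GWL but by no $\psi$-UniGNN of any depth.
\end{enumerate}
\end{theorem}

An injective aggregator on an infinite alphabet, as in \cite{HY}, is $S$-separating for every $S$: any injective $\sigma$ detects every nonzero $f$. The condition also explains familiar failures. No assignment detects $z_0z_1-z_1^2$ under the maximum, or $z_0-z_0^2$ under the mean.

\subsection{The Alphabet Threshold}

For $q$-symbol UniGNNs, $\sigma$ detects $f$ exactly when
\[
f(y_{\sigma(0)},\dots,y_{\sigma(k)})\ne0\quad\text{in }\mathbb Z[y_1,\dots,y_q].
\]
So we must identify variables until at most $q$ remain, without making $f$ vanish. We do this by \emph{random merging}: while more than $q$ variables remain, identify a uniformly random pair of them. This is the jump chain of Kingman's coalescent \cite{Kingman}.

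\begin{lemma}\label{lem:merge}
Let $q\ge1$, and let $f$ be a nonzero integer polynomial in any finite number of variables.
\begin{enumerate}
\item If $f$ has degree at most $D$, for an integer $D<\binom{q+1}2$, then random merging leaves it nonzero with probability at least $e^{-4D/q}$.
\item If $f$ has fewer than $(q+1)!$ monomials, then random merging leaves it nonzero with positive probability.
\end{enumerate}
\end{lemma}

The existence of a good identification in the first part also follows from the theorem of Kleitman and Lov\'asz \cite{Lovasz}: the polynomials killed by all these identifications form the ideal generated by the Vandermonde determinants in $q+1$ variables. We give a direct proof, which supplies the probability bound needed for Theorem~\ref{thm:depth}.

\begin{theorem}\label{thm:alphabet}
Let $q,r\ge1$. Then $q$-symbol UniGNNs are complete for hypergraphs of rank at most $r$ if and only if
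\[
r\le\binom{q+1}{2}.
\]
More precisely:
\begin{enumerate}
\item Counting $q$-symbol UniGNNs are complete for rank at most $\binom{q+1}2$. They are also complete for hypergraphs of any rank whose degrees are less than $(q+1)!/2$. One sequence of layers serves all pairs, as in Theorem~\ref{thm:criterion}.
\item There are two $\bigl(\binom{q+1}2+1\bigr)$-uniform hypergraphs that two rounds of 1-GWL distinguish and no $q$-symbol UniGNN distinguishes. Each has $3(q+1)^2+(q+1)$ vertices and at most $4(q+2)!$ hyperedges.
\end{enumerate}
\end{theorem}

For example, one-bit messages suffice up to rank $3$ and fail at rank $4$. One-byte messages suffice up to rank $32896$ and fail at rank $32897$.

\begin{corollary}\label{cor:sizes}
The smallest alphabet with which UniGNNs match 1-GWL has size
\begin{enumerate}
\item exactly $\lceil(\sqrt{8r+1}-1)/2\rceil$ for hypergraphs of rank at most $r$;
\item $\Theta(\sqrt n)$ for hypergraphs with at most $n$ vertices;
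\item $(1+o(1))\log m/\log\log m$ for hypergraphs with at most $m$ hyperedges.
\end{enumerate}
\end{corollary}

\subsection{Trading Symbols for Depth}

We next ask how many layers are needed when the network is chosen, possibly at random, before the input is known.

\begin{theorem}\label{thm:depth}
Let $q\ge2$.
\begin{enumerate}
\item \textbf{Upper bound.} Let $r\le\binom{q+1}2$, let $n,T\ge1$, and let $0<\delta<1$. There is a distribution on counting $q$-symbol UniGNNs of depth
\[
T\Bigl\lceil 2e^{4(r-1)/q}\ln\frac{Tn^2}{\delta}\Bigr\rceil
\]
with the following property. Each pair of rank at most $r$, with at most $n$ vertices in total, that $T$ rounds of 1-GWL distinguish is distinguished with probability at least $1-\delta$.
\item \textbf{Lower bound.} Let $r\ge3$ and $T\ge2$. For every distribution on $q$-symbol UniGNNs of depth $L$, there is an $r$-uniform pair with $O(Tq^2r)$ vertices that $T$ rounds of 1-GWL distinguish, but that the network distinguishes with probability at most
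\[
\frac{4L}{T-1}\,e^{-(r-2)/(q+1)} .
\]
\end{enumerate}
\end{theorem}

Let $3\le r\le\binom{q+1}2$ and $T\ge2$, and let $n$ be large enough to include the pairs in the lower bound. The optimal depth for success probability $1/2$ is then $T\exp(\Theta(r/q))$, up to a factor $O(\log n)$. Apart from that factor, a round costs $\exp(\Theta(\sqrt r))$ layers at the threshold, and its cost is polynomial in $r$ exactly when $q=\Omega(r/\log r)$.

\subsection{Sum and Mean Aggregation}

The experiments in \cite{HY} use the mean in the first stage. On uniform hypergraphs it carries the same information as the sum. We model fixed-point vectors by an integer grid; rescaling or translating the grid changes nothing.

\begin{theorem}\label{thm:sum}
Let $B\ge2$, $d\ge1$, $\Sigma=\{0,\dots,B-1\}^d$ and $q=B^d$. Let $\psi$ be the sum or the mean. Then $\psi$ is complete for $r$-uniform hypergraphs if $r\le q$, and is not complete if $r-1\ge24\,dq\log q$.
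\end{theorem}

Since $d\le\log q$, completeness requires at least $\log r-2\log\log r-O(1)$ bits per message, however they are divided among coordinates. A single coordinate of $\lceil\log r\rceil$ bits suffices. The best aggregator needs only $\frac12\log r+O(1)$ bits, by Theorem~\ref{thm:alphabet}.

\section{Conclusion}

We replaced injectivity of the first stage by an exact condition, found the smallest alphabet for every rank, and determined the order of the exponent in the resulting depth overhead. The positive results allow arbitrary encoders and unrestricted vertex memory, and make no claim about training. The negative results use the fact that hyperedges in \eqref{eq:uni} keep no state, so they do not apply to models that store hyperedge features across layers. Two gaps remain: the constant in the exponent of Theorem~\ref{thm:depth}, and the factor $d\log q$ in Theorem~\ref{thm:sum}.

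\appendix
\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:criterion}}

\begin{proof}[Proof of sufficiency]
Work on the disjoint union of the two hypergraphs. Call a coloring \emph{stable} if vertices of equal color have equal link polynomials. A stable coloring refines every $l^t$. Indeed, suppose it refines $l^t$. Two vertices of equal color then have the same $l^t$-color and, by substitution, the same link polynomial with respect to $l^t$. Hence they have the same $l^{t+1}$-color. So once the features are stable, the network distinguishes the pair, and further counting layers preserve this.

If the features are not stable, choose $u,v$ with the same feature and $f=P_u-P_v\ne0$. Number the occurring features $0,\dots,k$, with $u$ and $v$ having feature $0$. The monomials of $f$ have degrees in $\{s-1:s\in S\}$, so $\langle f\rangle_{\sigma,\omega}\ne0$ for some $\sigma,\omega$. Let $\tau$ agree with $\sigma$ on the occurring features, and let $\beta$ be the indicator of $\omega$. The counting layer then separates $u$ from $v$. The number of classes can increase at most $n-1$ times, which proves the first claim.

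Now let $\Sigma$ be countable. The possible features and the values of $\psi$ form countable sets. In every layer, choose all values $\tau(x)$ independently from a fixed distribution of full support on $\Sigma$, and all values $\beta(\omega)$ as independent fair bits.

Fix a pair. Given any unstable partition, the next layer splits a class with positive probability, because the choice above prescribes only finitely many relevant values of $\tau$ and $\beta$. This probability depends only on the partition, and there are finitely many partitions. Thus the features almost surely become stable. There are countably many pairs up to isomorphism, so almost every sequence of layers works for all of them.
\end{proof}

The counterexamples use two operations.

\paragraph{Marking}
Let $Z_1,\dots,Z_k$ be disjoint vertex sets and let $s\ge2$. Add a set $W$ of $s-2$ new vertices, further new vertices $w_1,\dots,w_k$, and the hyperedges
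\[
\{v,w_j\}\cup W\qquad(v\in Z_c,\ 1\le j\le c\le k).
\]
They have size $s$ and raise each degree in $Z_c$ by $c$. Every automorphism preserving the sets $Z_c$ extends by fixing the new vertices.

\paragraph{Moving}
To \emph{move} a hyperedge from $u$ to $v$ is to replace its member $u$ by a non-member $v$. If $u$ and $v$ have the same feature before a layer, the move does not change the multiset of features in the hyperedge. It therefore affects the update of no vertex other than $u$ and $v$.

\medskip
The next lemma is modeled on the switchings of discrete tomography \cite{Ryser}. The \emph{profile} of a subset $A$ of a disjoint union $\bigcup_cZ_c$ is the vector $(|A\cap Z_c|)_c$.

\begin{lemma}\label{lem:switch}
Let $f\in\mathbb Z[z_0,\dots,z_k]$ be nonzero with no constant term. Let $K$ be a hypergraph with disjoint vertex sets $Z_0,\dots,Z_k$ and a vertex $u\in Z_0$. Assume:
\begin{enumerate}
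\item each $Z_c$ lies in one orbit of the automorphism group of $K$;
\item the sets $Z_c$ whose variables occur in $f$ have pairwise different vertex degrees;
\item for each $\alpha$, there are at least $|f_\alpha|$ hyperedges $\{u\}\cup A$ with $A\subseteq(\bigcup_cZ_c)\setminus\{u\}$ of profile $\alpha$.
\end{enumerate}
Then there are hypergraphs $H,H'$, each with twice as many vertices and hyperedges as $K$ and with the same hyperedge sizes, that two rounds of 1-GWL distinguish. If no assignment detects $f$ under $\psi$, then no $\psi$-UniGNN distinguishes them.
\end{lemma}

\begin{proof}
Let $H$ be the disjoint union of $K$ and a copy $\bar K$. Obtain $H'$ as follows.
\begin{itemize}
\item If $f_\alpha>0$, move $f_\alpha$ hyperedges $\{\bar u\}\cup\bar A$, with $A$ of profile $\alpha$, from $\bar u$ to $u$.
\item If $f_\alpha<0$, move $|f_\alpha|$ hyperedges $\{u\}\cup A$, with $A$ of profile $\alpha$, from $u$ to $\bar u$.
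\end{itemize}
Each $A$ is non-empty and avoids $u$. The resulting hyperedges therefore meet both copies and are pairwise different, so $H'$ has no repeated hyperedge.

On $H$, the features of any UniGNN are constant on each $Z_c\cup\bar Z_c$, by symmetry. Suppose the runs on $H$ and $H'$ agree at every vertex before some layer. By the observation on moving, they agree after it except possibly at $u$ and $\bar u$.

For a $\psi$-UniGNN, let $\sigma(c)$ be the symbol sent by $Z_c$ in this layer. In passing from $H$ to $H'$, the number of hyperedges delivering $\omega$ changes by $\langle f\rangle_{\sigma,\omega}$ at $u$, and by its negative at $\bar u$. If $f$ is never detected, induction shows that the runs agree forever.

For 1-GWL, the runs differ in round one or two. Indeed, suppose they agree after round one. The sets whose variables occur in $f$ then have different colors, since their degrees differ. So the link polynomial of $u$ changes by a nonzero polynomial, and its color in round two changes. In the first round where the runs differ, they differ only within $\{u,\bar u\}$. These two vertices share a color in $H$, so that color occurs fewer times in $H'$.
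\end{proof}

\begin{proof}[Proof of necessity]
Let $f\ne0$ witness that $\psi$ is not $S$-separating. It has no constant term because $1\notin S$. Take disjoint sets $Z_0,\dots,Z_k$ of a common size $M$, and fix $u\in Z_0$. For every degree $D$ of a monomial of $f$, make all $(D+1)$-subsets of $\bigcup_cZ_c$ hyperedges. All vertices now have the same degree. Mark $Z_1,\dots,Z_k$ with hyperedges of some size $s\in S$.

The resulting $K\in\mathcal H_S$ satisfies the first two assumptions of Lemma~\ref{lem:switch}. It satisfies the third for large $M$. The lemma gives the required pair.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:merge}}

\begin{proof}
Identifying variables increases neither the degree nor the number of monomials. Call a pair of current variables $z_a,z_b$ \emph{fatal} if identifying them kills the current nonzero polynomial. This happens exactly when $z_a-z_b$ divides it. These linear forms are pairwise non-associate primes of the polynomial ring, so their product over all fatal pairs also divides it.

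\emph{Part 1.} At every step there are at most $D$ fatal pairs. The survival probability is therefore at least
\[
p(D)=\prod_{j=q+1}^{\infty}\Bigl(1-\frac{D}{\binom j2}\Bigr).
\]
If $q=1$, then $D=0$ and we are done. Let $q\ge2$, $s=q+1$ and $D_*=\binom s2-1$. Separating the factor $j=s$ and telescoping the others gives
\[
p(D_*)\ \ge\ \frac1{\binom s2}\prod_{j>s}\frac{(j-s)(j+s-1)}{j(j-1)}
=\frac{1}{\binom s2\binom{2s-1}{s}}
\ \ge\ \frac1{\binom{q+1}2\,4^q}\ \ge\ e^{-2q}.
\]
The last step uses $\binom{q+1}2\le(e^2/4)^q$. This holds for $q=2,3$, and afterwards the left side grows by a factor of at most $5/3<e^2/4$ per step.

The function $-\ln p$ is convex on $[0,D_*]$ and vanishes at $0$. Since $D_*\ge q^2/2$, we obtain
\[
-\ln p(D)\le 2qD/D_*\le4D/q .
\]

\emph{Part 2.} It suffices to find a non-fatal pair whenever $j>q$ variables remain. If there is none, the current polynomial is $Ug$, where $U=\prod_{a<b}(z_a-z_b)$ is the Vandermonde polynomial in $j$ variables and $g\neq0$.

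Consider the $j!$ lexicographic monomial orders. Suppose two of them, with leading monomials denoted by $\LM$ and $\LM'$, select the same monomial of $Ug$. Then
\[
\LM(U)\LM(g)=\LM'(U)\LM'(g).
\]
In the first order, $\LM'(U)\preceq\LM(U)$ and $\LM'(g)\preceq\LM(g)$, so both are equalities. But the leading monomial of $U$ gives the variables the exponents $j-1,\dots,0$ in order, so it determines the order. Hence the two orders coincide. It follows that $Ug$ has at least $j!\ge(q+1)!$ monomials, a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:alphabet}}

\begin{proof}
\emph{Part 1.} The sufficiency proof for Theorem~\ref{thm:criterion} only needs to detect nonzero differences $P_u-P_v$ arising in the given pair. Under the rank assumption, these have degree less than $\binom{q+1}2$. Under the degree assumption, they have fewer than $(q+1)!$ monomials. In both cases Lemma~\ref{lem:merge} provides a detecting assignment.

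\emph{Part 2.} Put $k=q+1$ and $r=\binom k2+1$, and let
\[
f=\prod_{1\le a<b\le k}(z_a-z_b).
\]
Every assignment of $q$ symbols identifies two of these variables, so $f$ is never detected. Its monomials are $\prod_cz_c^{\pi(c)}$, for the bijections $\pi:[k]\to\{0,\dots,k-1\}$, and their coefficients are $\pm1$.

Let $Z_0=\{u\}$, and let $Z_c=\{c\}\times\mathbb Z_k$ for $c\in[k]$. For each $\pi$ and each $t\in\mathbb Z_k$, take the hyperedge
\[
\{u\}\cup\{(c,t+a):c\in[k],\ 0\le a<\pi(c)\}.
\]
It has size $r$. Its profile determines $\pi$, and its single vertex in $Z_{\pi^{-1}(1)}$ determines $t$. So these $k\cdot k!$ hyperedges are distinct. Shifting the second coordinate is an automorphism that acts transitively on each $Z_c$. A vertex of $Z_c$ with $c\ge1$ has degree $\sum_\pi\pi(c)$, which does not depend on $c$.

After marking $Z_1,\dots,Z_k$ with hyperedges of size $r$, all assumptions of Lemma~\ref{lem:switch} hold. Each hypergraph in the resulting pair has
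\[
2\bigl(1+k^2+(r-2)+k\bigr)=3k^2+k
\]
vertices. It has $2k\cdot k!+k^2(k+1)\le4(k+1)!$ hyperedges, where we used $k^2\le2\cdot k!$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:sizes}}

\begin{proof}
The first claim solves $r\le\binom{q+1}2$ for $q$. For at most $n$ vertices, $q$ symbols suffice if $n\le\binom{q+1}2$, and fail if $n\ge3(q+1)^2+(q+1)$. For at most $m$ hyperedges, they suffice if $2m<(q+1)!$, and fail if $m\ge4(q+2)!$. Stirling's formula gives the last claim.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:depth}}

\begin{proof}[Proof of the upper bound]
On inputs with at most $n$ vertices, the features entering a given counting layer are tuples of a fixed length with entries in $\{0,\dots,2^n\}$. Apply random merging to this entire finite set, and let $\tau$ number the resulting classes. Choose the values of $\beta$ as independent fair bits. Make all these choices independently for each layer. The distribution does not depend on the input pair.

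Fix a pair and work on its disjoint union. Put $p=e^{-4(r-1)/q}$, and divide the layers into $T$ phases of length $J=\lceil(2/p)\ln(Tn^2/\delta)\rceil$. Suppose the features refine $l^t$ at the start of phase $t+1$. They continue to do so throughout the phase.

Take $u,v$ with $l^{t+1}_u\ne l^{t+1}_v$, and condition on the history before a layer of this phase. If $u$ and $v$ still have equal features, then $l^t_u=l^t_v$, so their link polynomials with respect to $l^t$ differ. Their link polynomials with respect to the current features therefore differ too. The difference $f$ has degree at most $r-1$. By Lemma~\ref{lem:merge}, the encoder detects $f$ with probability at least $p$.

Given such an encoder, the difference of the two counts in \eqref{eq:count} is a nonzero linear form in the bits $\beta(\omega)$. It is nonzero with probability at least $1/2$, as one sees by fixing all bits except one with a nonzero coefficient. So $u$ and $v$ remain unseparated through the phase with probability at most
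\[
(1-p/2)^J\le\delta/(Tn^2).
\]
A union bound over vertex pairs and phases shows that the final features refine $l^T$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We build a chain of vertex pairs in which each pair can be separated only after the preceding one. The parallel and crossed connections follow the idea of Cai, F\"urer and Immerman \cite{CFI}. Put $D=r-2$, $k=q^2$ and $N=T-1$.

\emph{The base hypergraph.}
Take vertices $u_t^0,u_t^1$ for $0\le t\le N$, called \emph{pair $t$}. For $1\le t\le N$, \emph{block $t$} consists of sets $Z_{t,1},\dots,Z_{t,k}$, each with $2D$ left vertices and $2D$ right vertices. A \emph{left set} is a $D$-subset of the left vertices of a block, and a \emph{right set} is defined likewise. For each left or right set $A$ of block $t$, take the two hyperedges
\[
A\cup\{u_{t-1}^{b},\,u_t^{\,b\oplus\varepsilon(A)}\},\qquad b\in\{0,1\},
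\]
where $\varepsilon(A)=0$ for left sets and $\varepsilon(A)=1$ for right sets. In each block, mark $Z_{t,1},\dots,Z_{t,k}$ with hyperedges of size $r$, so that their degrees differ. Finally add one hyperedge consisting of $u_0^0$ and $r-1$ new vertices. The result $H_0$ is $r$-uniform and has $O(Tq^2r)$ vertices.

\emph{Hiding a polynomial in each block.}
Independently for each $t$, let
\[
f_t=\prod_{j=1}^{D}(z_{c_j}-z_{c'_j}),
\]
where the $(c_j,c'_j)$ are independent uniform ordered pairs of distinct elements of $[k]$. Then $f_t\ne0$, and its coefficients have absolute value at most $2^D$. Each profile $\alpha$ of total size $D$ is attained by $\prod_c\binom{2D}{\alpha_c}\ge2^D$ left sets and by equally many right sets.

Obtain $H_t$ from $H_{t-1}$ by changing block $t$, choosing the sets below by a fixed rule. For each positive coefficient $(f_t)_\alpha$, flip $\varepsilon$ on that many right sets of profile $\alpha$. For each negative coefficient, flip it on $|(f_t)_\alpha|$ left sets of profile $\alpha$. A flip moves one hyperedge from $u_t^0$ to $u_t^1$ and another in the opposite direction, so it preserves all degrees. Our random pair is $(H_{N-1},H_N)$.

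\emph{Comparing consecutive hypergraphs.}
In $H_{t-1}$, blocks $t,\dots,N$ are unchanged. Exchanging $u_t^0$ with $u_t^1$, while exchanging left and right in block $t$ and in block $t+1$ if it exists, is an automorphism. So is any permutation of the left vertices, or of the right vertices, of one $Z_{t,c}$. Thus in any run on $H_{t-1}$, pair $t$ always has equal features, and the features are constant on each $Z_{t,c}$.

Fix a network. In a layer of its run on $H_{t-1}$, let $\sigma(c)$ be the symbol sent by $Z_{t,c}$, and let $s_b$ be the symbol sent by $u_{t-1}^b$. Call the layer \emph{$t$-active} if
\[
g=f_t(y_{\sigma(1)},\dots,y_{\sigma(k)})\,(y_{s_0}-y_{s_1})\ne0 .
\]
Let $a_t$ be the first $t$-active layer, with $a_t=\infty$ if there is none, and put $a_0=0$.

Suppose the runs on $H_{t-1}$ and $H_t$ agree before a layer. By the observation on moving, they agree after it outside pair $t$. With respect to the symbols, both vertices of pair $t$ have the same link polynomial $P$ in $H_{t-1}$. By construction, their link polynomials in $H_t$ are $P+g$ and $P-g$. Induction gives
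\begin{equation}\label{eq:agree}
\text{the runs on $H_{t-1}$ and $H_t$ agree at every vertex after each layer $\ell<a_t$.}
\end{equation}

\emph{1-GWL distinguishes the pair.}
The preceding analysis also applies to 1-GWL, with the colors themselves as symbols. We show by induction that pair $t$ is separated in $H_t$ by round $t+1$. For $t=0$, the two degrees differ.

Let $t\ge1$. After round $t$ on $H_{t-1}$, pair $t-1$ is separated and the sets $Z_{t,c}$ have different colors. Hence $a_t\le t+1$. In round $a_t$, the polynomials $P$, $P+g$ and $P-g$ are pairwise different. So pair $t$ is separated in $H_t$, and the color that this pair has in $H_{t-1}$ occurs fewer times in $H_t$. For $t=N$, this shows that $T$ rounds distinguish $H_{N-1}$ from $H_N$.

\emph{A $q$-symbol network is slow.}
Now fix a $q$-symbol network of depth $L$. No layer $\ell\le a_{t-1}$ is $t$-active. This is vacuous for $t=1$. For $t\ge2$, statement \eqref{eq:agree} shows that the input to such a layer is the same on $H_{t-1}$ as on $H_{t-2}$, where pair $t-1$ has equal features.

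For any fixed $\sigma:[k]\to[q]$, convexity shows that a random pair of distinct elements receives equal symbols with probability at least
\[
\frac{k^2/q-k}{k(k-1)}=\frac1{q+1}.
\]
Hence $f_t(y_{\sigma(1)},\dots,y_{\sigma(k)})\ne0$ with probability at most $\rho=e^{-D/(q+1)}$.

Condition on $f_1,\dots,f_{t-1}$. This fixes $a_{t-1}$ and the whole run on $H_{t-1}$, while $f_t$ remains independent. Call $t$ \emph{fast} if $a_{t-1}<\infty$ and $a_t\le a_{t-1}+2L/N$. A union bound over the layers in this interval shows that $t$ is fast with probability at most $2L\rho/N$. The expected number of fast indices is therefore at most $2L\rho$.

If the network distinguishes $H_{N-1}$ from $H_N$, then $a_N\le L$ by \eqref{eq:agree}. In that case $0=a_0<a_1<\dots<a_N\le L$, so at least $N/2$ indices are fast. By Markov's inequality, this has probability at most $4L\rho/N$.

The bound holds for every fixed network, and hence on average over any distribution of networks. Some choice of $f_1,\dots,f_N$ therefore gives the required pair.
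\end{proof}

\subsection{Proof for Theorem~\ref{thm:sum}}

\begin{proof}
It suffices to treat the sum. Apply Theorem~\ref{thm:criterion} with $S=\{r\}$, and put $D=r-1$. For $a\in\Sigma$, write $\xi^a=\xi_1^{a_1}\cdots\xi_d^{a_d}$. The receiving vertex shifts all sums by the same vector $\sigma(0)$. Hence $\sigma$ detects a homogeneous polynomial $f$ of degree $D$ exactly when
\begin{equation}\label{eq:sum}
f(\xi^{\sigma(0)},\dots,\xi^{\sigma(k)})\ne0\quad\text{in }\mathbb Z[\xi_1,\dots,\xi_d].
\end{equation}

Suppose $r\le q$. The monomials $\xi^a$ are $q$ distinct elements of the field $\mathbb Q(\xi_1,\dots,\xi_d)$. A nonzero polynomial of degree less than $q$ in each variable cannot vanish on a product of $q$-element subsets of a field \cite[Lemma~2.1]{Alon}. So every nonzero $f$ is detected, and $\psi$ is complete.

Now suppose $D\ge D_0=24dq\log q$. We first check that
\begin{equation}\label{eq:numeric}
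\frac D{2q}>1+2\log q+d\log D .
\end{equation}
Since $1\le d\le\log q$, we have $\log D_0\le5+3\log q\le8\log q$. At $D=D_0$, the right side of \eqref{eq:numeric} is therefore at most $11d\log q$, while the left side is $12d\log q$. The left side minus the right side increases for $D\ge D_0$, because $D_0>2dq/\ln2$. This proves \eqref{eq:numeric}.

Take $k=\lfloor D/(2q)\rfloor$. By \eqref{eq:numeric}, $2^k>q^2D^d$. The homogeneous polynomials of degree $D$ in $z_0,\dots,z_k$ form a rational vector space of dimension
\[
\binom{D+k}{k}\ge(D/k)^k\ge(2q)^k>q^{k+2}D^d .
\]
There are $q^{k+1}$ assignments $\sigma$. For each of them, the polynomial in \eqref{eq:sum} has at most $(D(B-1)+1)^d\le qD^d$ coefficients, all linear in $f$. Requiring every such coefficient to vanish imposes at most $q^{k+2}D^d$ linear equations. There is thus a nonzero rational solution. Clearing denominators gives a nonzero integer polynomial that no assignment detects, so $\psi$ is not complete by Theorem~\ref{thm:criterion}.
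\end{proof}

\end{document}
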